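\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\par\vspace{1.2ex}\noindent{\bf #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lmu}{L_n^{\Lambda_\mu}}
\newcommand{\Lxi}{L_n^{\Lambda_\xi}}

\begin{document}
\title{\sc Minimax Loss Bounds for Bayesian Sequence Prediction\\
under Every Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence is drawn from an unknown distribution $\mu$, and a predictor
has access to a Bayes mixture $\xi$ whose relative entropy from $\mu$ is
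at most $D$. If a predictor that knows $\mu$ has total expected loss $L$,
then acting optimally for $\xi$ costs at most $2\sqrt{LD}+2D$ more, by a
theorem of Hutter. We determine the best possible bound of this kind for
each loss function $\ell$ with values in $[0,1]$. It is a function
$R_\ell(L,D)\le\sqrt{2LD}+D$ given by Vovk's mixability curve. A single
scheme, which sees only $\ell$, the data and the predictive probabilities
of $\xi$, attains it up to $O((R_\ell+D)\ln D/\sqrt D)$, uniformly in
$\mu$, $L$, the horizon, the alphabet and the loss. No scheme does better
to leading order for large $L$ and $D$, even if it knows both and the
symbols are independent. Every loss therefore has an optimal constant
$\kappa_\ell\le\sqrt2$ in front of $\sqrt{LD}$, and the constant of the
Bayes-optimal scheme is at least $\sqrt2\,\kappa_\ell$. A second scheme
has a bound with explicit constants, which is below Hutter's for every $L$
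once $D\ge9$.
\end{abstract}

\section{Introduction}

\para{Setup}
Symbols $x_1,x_2,\dots$ arrive one at a time from a distribution $\mu$.
Before each symbol we choose an action, and afterwards we pay a bounded
loss. The informed scheme $\Lambda_\mu$ minimizes the $\mu$-expected loss
in every round. When $\mu$ is only known to lie in a class $\M$, the usual
substitute is the scheme $\Lambda_\xi$, which does the same for a mixture
$\xi$ over $\M$. Hutter \cite{Hut03a} bounded the difference of their
total expected losses, the \emph{regret}, by
\begin{equation}\label{eqHutter}
 \Lxi-\Lmu\;\le\;D_n+\sqrt{4\Lmu D_n+D_n^2}\;\le\;2D_n+2\sqrt{\Lmu D_n},
\end{equation}
where $D_n$ is the relative entropy between $\mu$ and $\xi$ on $n$
symbols. The bound needs no structure on $\M$, involves no tuning, and
holds for all $n$ and $\mu$ at once. We keep these three properties and
ask for the smallest bound that any scheme can guarantee for a given loss
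function. The answer requires a different way of turning $\xi$ into
actions.

\para{Contents}
Section~\ref{secPre} fixes the notation. Section~\ref{secR} defines the
function $R_\ell$ and proves a scaling property on which both the upper
and the lower bound rest. Section~\ref{secLoss} states the main results:
an untuned scheme based on $\xi$ has regret essentially at most $R_\ell$
(Theorem~\ref{thUp}), and essentially no smaller regret can be guaranteed
(Theorem~\ref{thLow}). It also compares them with
\cite{Hut03a,Hut03b,Vov98,FS97,HP05} and gives examples. The two proofs
occupy Sections~\ref{secUp} and~\ref{secLow}. Section~\ref{secExp} gives a
scheme with explicit constants, sharpens (\ref{eqHutter}) for
$\Lambda_\xi$ itself, and shows that $\Lambda_\xi$ misses the optimal
leading constant whenever that constant is positive.
Section~\ref{secConc} discusses the scope of the results.

\section{Preliminaries}\label{secPre}

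\para{Strings and distributions}
The alphabet $\X$ is finite, $x_{1:n}=x_1\dots x_n$ and
$x_{<t}=x_{1:t-1}$. For measures $\mu,\xi$ on sequences, $\mu_t$ and
$\xi_t$ denote the probability vectors $\mu(\cdot|x_{<t})$ and
$\xi(\cdot|x_{<t})$. Unless stated otherwise, $\E$ is the expectation
under $\mu$, and $\E_t=\E[\,\cdot\,|x_{<t}]$. Put
\[
 d_t:=\KL(\mu_t\|\xi_t),\qquad
 D_n:=\sum_{t=1}^n\E[d_t]=\E\Big[\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\Big].
\]
For a Bayes mixture $\xi=\sum_{\nu\in\M}w_\nu\nu$ and $\mu\in\M$ we have
$D_n\le\ln w_\mu^{-1}$. Our upper bounds hold for arbitrary probability
measures $\mu,\xi$ with $D_n<\infty$. Histories of $\xi$-probability zero
then have $\mu$-probability zero and can be ignored.

\para{Losses and prediction schemes}
An action $y\in\Y$ has the loss vector $(\ell_{xy})_{x\in\X}\in[0,1]^\X$.
We assume that the set of these vectors is closed, so that minima are
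attained. Its convex hull $\K$ is the compact set of expected loss vectors
of randomized actions. A \emph{scheme} $\Lambda$ chooses $v_t\in\K$ as a
function of $x_{<t}$, and its total expected loss is
$L_n^\Lambda:=\E\sum_{t\le n}v_t(x_t)$.

We write $p\cdot v=\sum_xp(x)v(x)$. Functions of vectors and inequalities
between vectors are understood coordinatewise. With
\[
 H(p):=\min_{v\in\K}p\cdot v
\]
the informed loss is $\Lmu=\sum_{t\le n}\E[H(\mu_t)]$, and no scheme has a
smaller loss.

\para{Elementary inequalities}
For probability vectors $p,p'$ and a real vector $f$, Jensen's inequality
gives
\begin{equation}\label{eqDV}
 p'\cdot f\;\le\;\KL(p'\|p)+\ln(p\cdot e^f).
\end{equation}
For $\eta>0$ let
$\phi(\eta):=1-(1-e^{-\eta})/\eta=\int_0^1(1-e^{-\eta s})\,ds$. This
function is increasing and $\frac12$-Lipschitz. Moreover
\begin{equation}\label{eqPhi}
 \frac{\eta}{2+\eta}\le\phi(\eta)\le\frac\eta2,\qquad
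 e^{-\eta z}\le1-\eta(1-\phi(\eta))z\quad(0\le z\le1).
\end{equation}
The first inequality is a rearrangement of
$e^{-\eta}\ge(2-\eta)/(2+\eta)$, and the last is convexity. We write
$z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

\section{The Regret Function}\label{secR}

For a discrete distribution $q$ on $\K$ and a \emph{rate} $\eta>0$, define
the mix loss
\[
 m_{\eta,q}(x):=-\frac1\eta\ln\sum_aq(a)e^{-\eta a(x)}\in[0,1].
\]
Let $\delta(\eta)$ be the least $\delta\ge0$ such that
\begin{equation}\label{eqDelta}
 (1-\delta)H(p)\le p\cdot m_{\eta,q}\quad\text{for all $p$ and $q$}.
\end{equation}
If $\bar a\in\K$ is the mean of $q$, then (\ref{eqPhi}) gives
$m_{\eta,q}\ge(1-\phi(\eta))\bar a$. Hence $\delta(\eta)\le\phi(\eta)<1$.
The function $c(\eta):=1/(1-\delta(\eta))$ is Vovk's mixability curve
\cite{Vov90,Vov98} for the game with action set $\K$. For $L,D\ge0$ define
\begin{equation}\label{eqR}
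 R_\ell(L,D):=\inf_{\eta>0}r_\eta,\qquad
 r_\eta:=c(\eta)\Big(L+\frac D\eta\Big)-L .
\end{equation}
The function $R_\ell$ is nondecreasing and positively homogeneous. When
$L$ and $D$ are fixed we abbreviate
\[
 R:=R_\ell(L,D),\qquad Q:=R+D.
\]

The first lemma turns a forecast $p$ into an action. Part $(i)$ is Vovk's
substitution step. Part $(ii)$ is the optimality condition of
rate-distortion theory \cite{Ber71}, used here in the manner of the
central condition of \cite{EGMRW15}.

\begin{lemma}[Prediction at a fixed rate]\label{lemTuned}
Let $\eta>0$.
\begin{itemize}
\item[$i)$] For every $q$ there is $v\in\K$ with
 $(1-\delta(\eta))v\le m_{\eta,q}$.
\item[$ii)$] For every $p$, some $q$ supported on finitely many
 nonrandomized actions minimizes $p\cdot m_{\eta,q}$. Its mix loss $m$
 satisfies $p\cdot e^{\eta(m-a)}\le1$ for all $a\in\K$, with equality if
 $q(a)>0$.
\item[$iii)$] For every $p$ there is $v^\eta(p)\in\K$ such that, for all
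 $p'$,
 \[ (1-\delta(\eta))\,p'\cdot v^\eta(p)\le H(p')+\KL(p'\|p)/\eta. \]
\end{itemize}
\end{lemma}

\para{Proof}
$(i)$ By the minimax theorem and (\ref{eqDelta}),
\[
 \min_{v\in\K}\max_p\;p\cdot\big((1-\delta(\eta))v-m_{\eta,q}\big)
 =\max_p\big[(1-\delta(\eta))H(p)-p\cdot m_{\eta,q}\big]\le0 .
\]

$(ii)$ The vectors $\sum_aq(a)e^{-\eta a}$ form the convex hull of a
compact subset of $[e^{-\eta},1]^\X$. So a finitely supported minimizer
exists. By Jensen's inequality, splitting a randomized action into its
components does not increase the mix loss. The derivative of
$\eta\,p\cdot m_{\eta,q}$ from $q$ towards the point mass at $a$ is
$1-p\cdot e^{\eta(m-a)}$. At a minimizer these numbers are nonnegative,
and their $q$-average is zero.

$(iii)$ Apply $(i)$ to the $q$ from $(ii)$. By (\ref{eqDV}) we have
$\eta\,p'\cdot(m-a)\le\KL(p'\|p)$ for every $a\in\K$. Choose $a$ with
$p'\cdot a=H(p')$. \qed

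\medskip
Summing $(iii)$ over $t$ shows that the scheme $\Lambda_\xi^\eta$ which
plays $v^\eta(\xi_t)$ satisfies
\begin{equation}\label{eqTuned}
 (1-\delta(\eta))\,L_n^{\Lambda_\xi^\eta}\le\Lmu+D_n/\eta .
\end{equation}
The next lemma says that $\delta$ falls at least about linearly as a small
rate is lowered, whatever the loss function.

\begin{lemma}[Scaling]\label{lemScale}\hfill
\begin{itemize}
\item[$i)$] The ratio $\delta(\eta)/\phi(\eta)$ is nondecreasing. In
 particular, $\delta$ and $c$ are nondecreasing.
\item[$ii)$] $\displaystyle L+R_\ell(L,D)\le
 F(L,D):=\inf_{\eta>0}\frac{\eta L+D}{1-e^{-\eta}}\le L+\sqrt{2LD}+D$.
\item[$iii)$] If $D>0$ and $0<\theta\le D/Q$, then
 $\delta(\theta)(L+Q)\le\theta Q^2/D$.
\end{itemize}
\end{lemma}

\para{Proof}
$(i)$ Fix $q$ with mean $\bar a$, fix $x$, and put
\begin{equation}\label{eqPsi}
 \psi(\eta):=\eta\,(\bar a(x)-m_{\eta,q}(x))
 =\ln\sum_aq(a)e^{-\eta(a(x)-\bar a(x))}.
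\end{equation}
Then $\psi(0)=\psi'(0)=0$. The derivatives $\psi''$ and $-\psi'''$ are the
second and third central moments of a $[0,1]$-valued variable under a
tilted law. So $|\psi'''|\le\psi''$, and $\psi''(\eta)/e^{-\eta}$ is
nondecreasing. The function $\eta\phi(\eta)$ also vanishes at $0$ together
with its derivative, and its second derivative is $e^{-\eta}$. Two
applications of the monotone form of l'H\^opital's rule show that
$\psi(\eta)/(\eta\phi(\eta))$ is nondecreasing.

For $\theta\le\eta$ and $s:=\phi(\theta)/\phi(\eta)\le1$ this means
$m_{\theta,q}\ge(1-s)\bar a+s\,m_{\eta,q}$. Since $p\cdot\bar a\ge H(p)$,
we get $p\cdot m_{\theta,q}\ge(1-s\delta(\eta))H(p)$. Hence
$\delta(\theta)\le s\delta(\eta)$.

$(ii)$ The first inequality follows from $\delta\le\phi$. The second is
the tuning of \cite{FS97}: with $z=e^\eta-1$, the inequality
$\eta\le\sinh\eta$ bounds the fraction by $L(1+z/2)+D(1+1/z)$, and we
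optimize over $z$.

$(iii)$ Definition (\ref{eqR}) can be rewritten as
\begin{equation}\label{eqReta}
 r_\eta=\delta(\eta)(L+r_\eta)+D/\eta .
\end{equation}
Take any $\eta$ with $r_\eta\le Q$. Then $1/\eta\le r_\eta/D\le1/\theta$.
By $(i)$ and (\ref{eqPhi}),
$\delta(\theta)\le\theta\,\delta(\eta)(1/\eta+\frac12)$, so
\[
 \delta(\theta)(L+r_\eta)\le\theta\,r_\eta\big(r_\eta/D+\tfrac12\big).
\]
Let $r_\eta\to R$ and add $\delta(\theta)D\le\theta D/2$. The right side
becomes $\frac\theta D(R^2+\frac12RD+\frac12D^2)\le\theta Q^2/D$. \qed

\medskip
By $(i)$, every loss function has a well-defined constant
\begin{equation}\label{eqKappa}
 \kappa_\ell:=\lim_{\eta\to0}\sqrt{2\delta(\eta)/\phi(\eta)}
 =\lim_{\eta\to0}\sqrt{4\delta(\eta)/\eta}\;\in[0,\sqrt2].
\end{equation}

\section{Loss Bounds}\label{secLoss}

\para{Setup}
The best rate in (\ref{eqTuned}) depends on $\Lmu$ and $D_n$. Both are
expectations under the unknown $\mu$, and both change with $n$. The main
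theorem removes the need to know them, at a cost of lower order.

\begin{theorem}[Loss bound]\label{thUp}
There is an absolute constant $C$ with the following property. For every
finite alphabet, every loss function $\ell$ with values in $[0,1]$ and
every $\xi$, there is a scheme $\Lambda^*_\xi$ whose action at time $t$
depends only on $\ell$, $x_{<t}$ and $\xi_1,\dots,\xi_t$, such that
\[
 0\;\le\;L_n^{\Lambda^*_\xi}-\Lmu\;\le\;
 R_\ell(L,D)+C\,\frac{\ln D}{\sqrt D}\,\big(R_\ell(L,D)+D\big)
\]
for all $\mu$, all $n$, all $L\ge\max\{1,\Lmu\}$ and all
$D\ge\max\{2,D_n\}$. For a Bayes mixture and $\mu\in\M$ one may take
$D=\max\{2,\ln w_\mu^{-1}\}$.
\end{theorem}

To state the converse, define the minimax regret
\[
 V_\ell(L,D):=\sup_{n,\M}\;\inf_\Lambda\;\max_{\mu\in\M}\,
 \big(L_n^\Lambda-\Lmu\big).
\]
The supremum is over all horizons $n$ and all classes with $|\M|\le e^D$
and $\Lmu\le L$ for every $\mu\in\M$. With uniform weights, every member
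of such a class has $D_n\le D$. The scheme in the infimum may depend on
$\M$, $n$, $L$ and $D$.

\begin{theorem}[Lower bound]\label{thLow}
For every loss function with values in $[0,1]$ and all $L,D\ge1$,
\[
 R_\ell(L,D)-\frac{12\,(R_\ell(L,D)+D)}{\min\{L,D\}^{1/8}}
 \;\le\;V_\ell(L,D)\;\le\;R_\ell(L,D).
\]
This remains true if only classes of product measures are admitted.
\end{theorem}

\begin{corollary}[Optimal constants]\label{coMain}\hfill
\begin{itemize}
\item[$i)$] Suppose that no action is optimal for all symbols at once. As
 $D\to\infty$, uniformly in $L\ge D$, we have
 $V_\ell(L,D)=(1+o(1))R_\ell(L,D)$, and the bound of Theorem~\ref{thUp} is
 $(1+o(1))V_\ell(L,D)$.
\item[$ii)$] As $D\to\infty$ and $L/D\to\infty$, both $V_\ell(L,D)$ and
 the bound of Theorem~\ref{thUp} equal $(\kappa_\ell+o(1))\sqrt{LD}$.
\item[$iii)$] Over all finite alphabets and loss functions,
 $\sup_\ell R_\ell(L,D)=F(L,D)-L$ and $\sup_\ell\kappa_\ell=\sqrt2$.
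\end{itemize}
\end{corollary}

\para{Proof}
$(i)$ Let $p$ be uniform, and let $q$ give positive mass to an optimal
action for each symbol. As $\eta\to\infty$, $p\cdot m_{\eta,q}$ tends to
$\sum_xp(x)\min_y\ell_{xy}<H(p)$. So $c(\eta_1)>1$ for some $\eta_1$, and
$R_\ell(1,1)\ge\min\{c(\eta_1)-1,1/\eta_1\}>0$. For $L\ge D$ we have
$R\ge D\,R_\ell(1,1)$. Thus $Q=O(R)$, and the two theorems apply.

$(ii)$ Here $Q=O(\sqrt{LD})$, so it suffices to show
$R/\sqrt{LD}\to\kappa_\ell$. Put $g=1/\eta+\frac12$. By (\ref{eqReta}),
Lemma~\ref{lemScale}$(i)$ and (\ref{eqPhi}),
\[
 r_\eta\ge\frac{\kappa_\ell^2L}{4g}+Dg-\frac D2
 \ge\kappa_\ell\sqrt{LD}-\frac D2 .
\]
Conversely, $\eta=s\sqrt{D/L}$ gives
$r_\eta/\sqrt{LD}\to\kappa_\ell^2s/4+1/s$, whose infimum over $s>0$ is
$\kappa_\ell$.

$(iii)$ This follows from Lemma~\ref{lemScale}$(ii)$ and the list loss
treated below. \qed

\para{Loss bound of Hutter}
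Bound (\ref{eqHutter}) replaced the horizon $n$ in the bound
$\sqrt{2nD_n}$ of Merhav and Feder \cite{MF98} by the informed loss. In
\cite{Hut03b} it was shown to be tight for $\Lambda_\xi$, and tight within
a factor of 2 for arbitrary predictors. Later bounds in terms of the
Hellinger distance \cite{Hut07} or the triangular discrimination
\cite{FK21} also concern acting greedily on a forecast. Theorems
\ref{thUp} and~\ref{thLow} close the gap between upper and lower bounds,
and they do so for each loss separately. Even for the worst loss,
$R_\ell\le\sqrt{2LD}+D$, which is the right side of (\ref{eqHutter}) with
the relative entropy halved.

Hutter and Poland \cite[Table~1]{HP05} list the constant 2 of the Bayes
scheme as the best available for general losses without advance tuning,
and 2 is also their conjectured value for that case. In the present
stochastic setting, with $D$ large, the value is $\sqrt2$.

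\para{Loss bounds for expert advice}
The closest earlier work is that of Vovk \cite{Vov90,Vov98}. His
Aggregating Algorithm, run on the experts $\Lambda_\nu$ for $\nu\in\M$,
gives (\ref{eqTuned}) with $\ln w_\mu^{-1}$ in place of $D_n$. The
inequality $V_\ell\le R_\ell$ is therefore a consequence of his work, and
the tuned bound $\sqrt{2LD}+D$ is that of Freund and Schapire \cite{FS97}.
These results need the rate to be chosen from $L$ and $D$. The untuned
algorithms of \cite{LS15,KE15} have regret of order
$\sqrt{L(\ln w_\mu^{-1}+\ln\ln n)}$ for large $L$, with larger constants
and no dependence on the curve $c$.

Theorem~\ref{thUp} attains the tuned value without tuning and without an
iterated logarithm. It also retains $D_n$, which can be far below
$\ln w_\mu^{-1}$, and it needs no access to the members of $\M$. As for
lower bounds, Vovk \cite{Vov98} proved that the linear bounds with
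coefficients $(c(\eta),c(\eta)/\eta)$ cannot be improved against
adversarial experts and outcomes. Theorem~\ref{thLow} shows that the same
curve governs the easier problem in which the data come from a member of a
known class. It holds uniformly in the ratio $L/D$ and in the loss.

\para{Example loss functions}
If $\ell$ is \emph{mixable}, meaning that $\delta(\eta_0)=0$ for some
$\eta_0$, then $R_\ell\le D/\eta_0$ and $\kappa_\ell=0$. The regret of
$\Lambda^*_\xi$ is then bounded independently of $L$. An example is the
binary quadratic loss, with $\eta_0=2$ \cite{Vov90}.

For the \emph{list loss}, an action is a set $y$ of $k$ symbols,
$1\le k<|\X|$, and the loss is 1 if $x\notin y$ and 0 otherwise. The case
$k=1$ is the error loss. Put $f(s):=-\frac1\eta\ln(1-(1-e^{-\eta})s)$. We
claim that
\begin{equation}\label{eqList}
 1-\delta(\eta)=(k+1)\,f\Big(\frac1{k+1}\Big),\qquad\text{and hence}\qquad
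 \kappa_\ell=\sqrt{\frac{2k}{k+1}} .
\end{equation}
For ``$\le$'' in the first formula, take $p$ uniform on $k+1$ symbols and
$q$ uniform on their $k$-subsets in (\ref{eqDelta}).

For ``$\ge$'', note that
$\K=\{v\in[0,1]^\X:\sum_xv(x)=|\X|-k\}$ and $m_{\eta,q}\ge f(\bar a)$. The
function $g:=f/((k+1)f(\frac1{k+1}))$ is convex and fixes $0$ and
$\frac1{k+1}$. So $g(s)\ge s$ for $s\ge\frac1{k+1}$. Let
$B=\{x:g(\bar a(x))<1\}$. If $|B|>k$, the mean of $\bar a$ over $B$ is at
least $1-k/|B|\ge\frac1{k+1}$, and Jensen's inequality gives
$\sum_{x\in B}g(\bar a(x))\ge|B|-k$. For $|B|\le k$ this inequality is
trivial. Thus $\sum_x\min\{1,g(\bar a(x))\}\ge|\X|-k$, so some $v\in\K$
satisfies $v\le g(\bar a)$. This proves (\ref{eqList}).

Finally, $-\ln(1-z)\le z/(1-z)$ gives
$c(\eta)\ge\frac k{k+1}\,\eta/(1-e^{-\eta})$. Hence
$L+R_\ell\ge\frac k{k+1}F$, and $k\to\infty$ yields
Corollary~\ref{coMain}$(iii)$.

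\section{Loss Bound Proof}\label{secUp}

\para{Main steps}
The scheme $\Lambda^*_\xi$ aggregates the fixed-rate schemes
$\Lambda_\xi^\eta$. Its own aggregation rate is halved from time to time,
and the candidate rates are described as rational multiples of it. A nearly
optimal candidate then typically costs only $O(\ln D)$ nats to describe,
however large $L$ is. Lemma~\ref{lemScale}$(iii)$ shows that each of these
nats costs $O(Q/\sqrt D)$ in regret. Restarting when a budget for the
mixability gap is used up is an idea from \cite{EGKR11}, and two-level
aggregation is used in \cite{HP05}. Here a restart does not repeat the
charge for $D_n$, because the candidates depend on the past only through
$\xi_t$.

\para{The scheme}
Time is divided into epochs $k=0,1,2,\dots$, and epoch $k$ has the rate
$\theta_k:=2^{-k}$. In epoch $k$, each pair $(i,j)$ of positive integers
is an expert. It has prior weight $\pi_{ij}:=1/(i(i+1)j(j+1))$ and proposes
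the action $v^{\theta_ki/j}(\xi_t)$.

In round $t$, weight each expert by $\pi_{ij}e^{-\theta_kz}$, where $z$ is
its loss so far in the current epoch. Let $q_t$ be the resulting
distribution of the proposals. The scheme plays a $v_t\in\K$ with
$(1-\delta(\theta_k))v_t\le m_{\theta_k,q_t}$, which exists by
Lemma~\ref{lemTuned}$(i)$. The epoch ends after the first round in which
$\delta(\theta_k)$ times the scheme's loss $\sum v_t(x_t)$ in that epoch
reaches $2^k$. This may never happen.

For the analysis, fix $\mu,n,L,D$ as in Theorem~\ref{thUp}, and put
$G:=Q/D\ge1$ and $N:=\lceil D^2\rceil$.

\para{A nearly optimal rational rate}
Choose $\eta_0$ with $r_{\eta_0}\le R+1\le Q$. By (\ref{eqReta}),
$1/\eta_0\le G$. Let $s\ge0$ be the integer with $G\le2^s<2G$, and put
\[
 j_0:=\lceil N2^{-s}/\eta_0\rceil\in\{1,\dots,N\},\qquad
 \eta:=2^{-s}N/j_0 .
\]
Then $1/\eta_0\le1/\eta\le1/\eta_0+2G/N$. Since $L\ge1$ and $D\ge2$,
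Lemma~\ref{lemScale} gives
\[
 c(\eta)\le c(\eta_0)\le1+r_{\eta_0}/L\le2+\sqrt{2D}+D\le3D .
\]
Therefore
\begin{equation}\label{eqRound}
 r_\eta\le r_{\eta_0}+3D\cdot D\cdot2G/N\le R+7G .
\end{equation}

\para{Regret within an epoch}
Let $Y_k$ and $Y_k^{ij}$ be the losses of the scheme and of expert $(i,j)$
over the rounds $t\le n$ of epoch $k$. The mix losses telescope in the
usual way:
\[
 (1-\delta(\theta_k))Y_k\le\sum_tm_{\theta_k,q_t}(x_t)
 =-2^k\ln\sum_{i',j'}\pi_{i'j'}e^{-\theta_kY_k^{i'j'}}
 \le Y_k^{ij}+2^k\ln\pi_{ij}^{-1}.
\]
The stopping rule ensures $\delta(\theta_k)Y_k\le2^k+1\le2^{k+1}$. So for
every expert
\begin{equation}\label{eqEpoch}
 Y_k\le Y_k^{ij}+2^k(\ln\pi_{ij}^{-1}+2).
\end{equation}
We define a comparison vector $z_t$ for the rounds of epoch $k$ in two
cases.

If $\theta_k\ge\eta$, put $z_t:=(1-\delta(\theta_k))v^{\theta_k}(\xi_t)$.
Multiplying (\ref{eqEpoch}) for expert $(1,1)$ by $1-\delta(\theta_k)$ and
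using the stopping rule again gives
$Y_k\le\sum_tz_t(x_t)+2^k(\ln4+4)$.

If $\theta_k<\eta$, put $z_t:=v^\eta(\xi_t)$. For $k\ge s$ this is the
proposal of expert $(2^{k-s}N,j_0)$. For $k<s$ it is the proposal of expert
$(N,2^{s-k}j_0)$, and $2^{s-k}j_0<N$ because $\theta_k<\eta$. Since
$\pi_{ij}^{-1}\le4i^2j^2$, the expert satisfies
$\ln\pi_{ij}^{-1}\le\ln4+4\ln N+2\ln^+(2^k/G)$ either way.

In both cases $z_t$ is determined by $x_{<t}$, and
Lemma~\ref{lemTuned}$(iii)$ gives
$\mu_t\cdot z_t\le c(\eta)(H(\mu_t)+d_t/\eta)$. Consequently
\[
 \E\sum_{t\le n}z_t(x_t)\le c(\eta)\big(\Lmu+D_n/\eta\big)\le\Lmu+r_\eta .
\]
Let $K$ be the random epoch that contains round $n$, and let $Z:=2^K/G$.
Summing over $k\le K$ and using (\ref{eqRound}), we obtain
\begin{equation}\label{eqSum}
 L_n^{\Lambda^*_\xi}-\Lmu\le R+7G+2G\,\E\big[Z\,(6+4\ln N+2\ln^+Z)\big].
\end{equation}

\para{The number of epochs}
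Let $Y:=\sum_{t\le n}v_t(x_t)$ and $u:=\E[Y]/(L+Q)<\infty$. Suppose that
$Z\ge2$. Then $K\ge1$ and $\theta_{K-1}\le D/Q$. Epoch $K-1$ has been
completed, so Lemma~\ref{lemScale}$(iii)$ gives
\[
 2^{K-1}\le\delta(\theta_{K-1})\,Y\le\frac{2^{1-K}Q^2\,Y}{D(L+Q)},
 \qquad\text{that is,}\qquad Z^2\le\frac{4DY}{L+Q}.
\]
Including the case $Z<2$, the variable $\tilde Z:=Z/\sqrt D$ satisfies
$\E[\tilde Z^2]\le4(1+u)$.

Insert $Z=\sqrt D\,\tilde Z$ and $\ln^+Z\le\ln D+\tilde Z^{1/2}$ into
(\ref{eqSum}), and bound $\E[\tilde Z]$ and $\E[\tilde Z^{3/2}]$ by
Jensen's inequality. Since $G\sqrt D=Q/\sqrt D$ and $D\ge2$, we get
\begin{equation}\label{eqBoot}
 L_n^{\Lambda^*_\xi}-\Lmu\le R+C_1\,Q\,\frac{\ln D}{\sqrt D}\,(1+u)^{3/4}
\end{equation}
with an absolute constant $C_1$. Dividing by $L+Q$ shows that
$u\le1+C_1(1+u)^{3/4}$. So $u$ is bounded by an absolute constant, and
(\ref{eqBoot}) proves Theorem~\ref{thUp}. \qed

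\section{Lower Bound Proof}\label{secLow}

\para{Main steps}
Write $V:=V_\ell(L,D)\ge0$. The inequality $V\le R$ is (\ref{eqTuned}) for
the uniform mixture. For the converse, duality first provides a sequence of
one-round experiments in which $D$ nats of side information are worth
almost $R$. A random class of at most $e^D$ product measures then imitates
these experiments, and we show that knowing the class helps little. The
second step is a soft-covering argument in the sense of
\cite{Wyn75,Hay06}. Random experts also underlie the lower bound in
\cite{Vov98}. Throughout, put
\[
 \eps:=\min\{L,D\}^{-1/4}\le1,\qquad T:=\eps^2D\ge1 .
\]

\para{Experiments}
An \emph{experiment} is a joint law $P$ of a pair $(A,X)$, where $X\in\X$
and $A$ takes finitely many values in $\K$, such that
\[
 \iota:=\ln\frac{P(A,X)}{P(A)P(X)}\le T\quad\text{almost surely.}
\]
We attach to it the numbers $h:=H(P_X)$, $l:=\E_P[A(X)]$ and
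$I:=\E_P[\iota]$. Applying (\ref{eqDV}) to $P(\cdot|x)$ and $P_A$ for each
$x$ gives
\begin{equation}\label{eqExp}
 l+I/\eta\ge P_X\cdot m_{\eta,P_A}\ge h/c(\eta)\qquad\text{for all }\eta>0.
\end{equation}
For $s\le T$ we have $s^2\le(2+T)(s-1+e^{-s})$. For $s>0$ this follows
from (\ref{eqPhi}), and for $s\le0$ from the Taylor series. Since
$\E_P[e^{-\iota}]\le1$, it implies
\begin{equation}\label{eqVar}
 \E_P[\iota^2]\le(2+T)I\le3TI .
\end{equation}

\para{Duality}
Let $\mathcal C\subset\mathbb R^3$ be the convex cone generated by the
triples $(h-l,l,I)$ of all experiments. For $L',D'\ge0$ put
\[
 W(L',D'):=\sup\{g:(g,l,I)\in\mathcal C,\ l\le L',\ I\le D'\}.
\]
This function is concave, nondecreasing and positively homogeneous, and
$0\le W\le R_\ell$ by (\ref{eqExp}). It has a supergradient
$(\alpha,\beta)\ge0$ at the interior point $(L,D)$. By homogeneity,
$W(L,D)=\alpha L+\beta D$ and $W(L',D')\le\alpha L'+\beta D'$ everywhere.
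Define $\eta\le T$ by $1/\eta=\beta/(1+\alpha)+1/T$. Every experiment then
satisfies
\[
 h\le(1+\alpha)l+\beta I\le(1+\alpha)(l+I/\eta).
\]

Given any $p$, take $q$ and $m$ from Lemma~\ref{lemTuned}$(ii)$, and put
$P(a,x):=q(a)p(x)e^{\eta(m(x)-a(x))}$. The marginals of $P$ are $q$ and
$p$, and $\iota=\eta(m(X)-A(X))\le T$. So $P$ is an experiment, and it has
$l+I/\eta=p\cdot m$. Hence
$H(p)\le(1+\alpha)\min_qp\cdot m_{\eta,q}$ for all $p$, which means
$c(\eta)\le1+\alpha$. Since $\alpha\le R/L$ and $D/T=\eps^2\min\{L,D\}$,
\[
 R\le\alpha L+(1+\alpha)D/\eta=W(L,D)+(1+\alpha)D/T\le W(L,D)+\eps^2Q .
\]

Take a feasible point of $\mathcal C$ whose first coordinate is at least
$W(L,D)-1$. By Carath\'eodory's theorem it is a nonnegative combination of
at most three generators. Multiply the coefficients by $1-\eps$ and round
them down to integers. Rounding lowers the first coordinate by at most 3.
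We obtain experiments $P_1,\dots,P_n$, repetitions allowed, with
\begin{equation}\label{eqList2}
 \sum_tl_t\le(1-\eps)L,\qquad\sum_tI_t\le D,\qquad
 R-6\eps Q\le\sum_t(h_t-l_t)\le R .
\end{equation}
Here we used $\eps Q\ge\eps D\ge1$. If $n=0$, then $R\le6\eps Q$ and there
is nothing to prove.

\para{A random class}
Let $N:=\lfloor e^D\rfloor\ge e^D/2$. Draw a codebook $B$ of $N$
independent words $A^1,\dots,A^N$. The letters $A^j_t$ are independent, and
$A_t^j$ has the $A$-marginal of $P_t$. Put
\[
 \mu^j(x_{1:n}):=\prod_tP_t(x_t|A^j_t),\qquad
 \lambda_j:=\sum_tP_t(\cdot|A_t^j)\cdot A_t^j ,
\]
and continue each $\mu^j$ by a fixed symbol after time $n$. Playing the
word $A^j$ is a scheme, so the informed loss under $\mu^j$ is at most
$\lambda_j$.

Call $j$ \emph{good} if $\lambda_j\le L$, and \emph{bad} otherwise. The
variable $\lambda_j$ is a sum of independent $[0,1]$-valued terms. Its mean
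is $\sum_tl_t\le(1-\eps)L$, and its variance is at most $L$. By Chebyshev's
inequality, $j$ is bad with probability at most $1/(\eps^2L)\le\eps^2$.

Now draw $J$ uniformly from $\{1,\dots,N\}$ and $X=X_{1:n}$ from $\mu^J$.
In the rest of this section, $\E$ refers to the joint law of $(B,J,X)$.
The marginal law of $X$ is the product $\bar\mu$ of the $X$-marginals of
the $P_t$. Let $J':=J$ if $J$ is bad and $J':=0$ otherwise, and put
$S:=(B,J')$.

\para{The class reveals little}
We bound the mutual information $I(S;X)$. The variable
$\iota:=\ln(\mu^J(X)/\bar\mu(X))$ is a sum of independent information
densities of the experiments $P_t$. By (\ref{eqVar}) and (\ref{eqList2}),
its mean is at most $D$ and its variance is at most $3TD=3\eps^2D^2$.
Given $(J,A^J,X)$, each ratio $\mu^j(X)/\bar\mu(X)$ with $j\ne J$ has mean
1. So Jensen's inequality yields
\[
 I(B;X)=\E\ln\Big(\frac1N\sum_j\frac{\mu^j(X)}{\bar\mu(X)}\Big)
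 \le\E\ln\Big(1+\frac{e^\iota}N\Big)
 \le\ln3+\E(\iota-D)^+\le\ln3+\sqrt3\,\eps D .
\]
The entropy of $J'$ is at most $\ln2+\eps^2D$. Let $\nu_S$ be the law of
$X$ given $S$. Since $\eps D\ge1$,
\begin{equation}\label{eqInfo}
 \E\,\KL(\nu_S\|\bar\mu)=I(S;X)\le5\eps D .
\end{equation}

\para{Completion of the proof}
Let $L^*(\nu)$ denote the informed loss under $\nu$ in $n$ rounds. If
$J'=0$, then $\nu_S$ is the uniform mixture of the $\mu^j$ over the good
$j$. These measures form a class admitted in the definition of $V$. If
$J'\ne0$, then $\nu_S=\mu^J$. In both cases
$L^*(\nu_S)\le\E[\lambda_J|S]+V$. Hence $\E L^*(\nu_S)\le\sum_tl_t+V$.

Apply (\ref{eqTuned}) at a rate $\theta$, with $\nu_S$ as the true measure
and $\bar\mu$ in the role of $\xi$, and average over $S$. The scheme
$\Lambda^\theta_{\bar\mu}$ does not depend on $S$. Its averaged loss is
therefore its loss under $\bar\mu$, which is at least $\sum_th_t$. With
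(\ref{eqInfo}) this gives
\[
 (1-\delta(\theta))\sum_th_t\le\sum_tl_t+V+5\eps D/\theta .
\]
Choose $\theta=\sqrt\eps\,D/Q$. By (\ref{eqList2}) we have
$\sum_th_t\le L+R$, so Lemma~\ref{lemScale}$(iii)$ gives
$\delta(\theta)\sum_th_t\le\sqrt\eps\,Q$. Therefore
\[
 V\ge R-6\eps Q-6\sqrt\eps\,Q\ge R-12\sqrt\eps\,Q .
\]
Only classes of product measures were used. This proves
Theorem~\ref{thLow}. \qed

\section{Explicit Bounds}\label{secExp}

\para{A scheme with a reserve}
We have not optimized the constant in Theorem~\ref{thUp}. If we aim only
at the function $F$, which covers all losses, a simpler scheme gives small
explicit constants. It keeps a cash reserve and chooses its action by
logarithmic utility, as in Kelly betting and the coin-betting approach to
online learning \cite{OP16}.

Start with $S_0=0$ and the reserve $u_1=1$, and write
$b_t:=\sqrt{1+S_{t-1}}$. In round $t$ the scheme $\Lambda^\circ_\xi$
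chooses $(h_t,v_t)\in\mathbb R\times\K$ to maximize the concave function
\begin{equation}\label{eqKelly}
 u_t\sum_{x:\,\xi_t(x)>0}\xi_t(x)\ln\big(u_t+h-v(x)\big)\;-\;h ,
\end{equation}
where $\ln z=-\infty$ for $z\le0$. It plays $v_t$, observes $x_t$, and sets
\[
 u_t':=u_t+h_t-v_t(x_t),\qquad S_t:=S_{t-1}+h_t,\qquad
 u_{t+1}:=u_t'+b_{t+1}-b_t .
\]

\begin{theorem}[Explicit loss bound]\label{thExp}
For all $\mu$ and $n$, with $F:=F(\Lmu,D_n+\frac12)$, we have
$L_n^{\Lambda^\circ_\xi}\le F+\sqrt{1+F}$. In particular,
\[
 L_n^{\Lambda^\circ_\xi}-\Lmu\le
 \big(1+\sqrt{2D_n+1}\,\big)\sqrt{\Lmu}+D_n+\tfrac12+\sqrt{D_n+\tfrac32}.
\]
If $D_n\ge9$, this is strictly below both bounds in (\ref{eqHutter}) for
every value of $\Lmu$.
\end{theorem}

\para{Proof}
Suppose $u_t>0$. The function (\ref{eqKelly}) is upper semicontinuous,
equals $-\infty$ for $h\le-u_t$, and tends to $-\infty$ as $h\to\infty$. So
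it has a maximizer, at which it is finite. Put
$\rho_t:=\xi_tu_t/(u_t+h_t-v_t)$ on the support of $\xi_t$, and
$\rho_t:=0$ elsewhere. Optimality in $h$ says that $\rho_t$ is a
probability vector. Optimality in $v$ says that
$\rho_t\cdot v_t=H(\rho_t)$. Since $\rho_t\cdot(u_t+h_t-v_t)=u_t$, we get
$h_t=H(\rho_t)\in[0,1]$. Thus $u_{t+1}\ge u'_t>0$ almost surely, and the
scheme is well defined.

Fix $\eta>0$, and put $\gamma:=1/\eta$ and $\gamma_t:=\min\{\gamma,b_t\}$.
Apply (\ref{eqDV}) to $\mu_t$, $\rho_t$ and $f=-a/\gamma_t$, where $a$ is
optimal for $\mu_t$. With (\ref{eqPhi}) and $\rho_t\cdot a\ge h_t$ this
gives
\begin{equation}\label{eqStep}
 (1-\phi(1/\gamma_t))h_t\le H(\mu_t)+\gamma_t\KL(\mu_t\|\rho_t)
 \le H(\mu_t)+\gamma d_t+\gamma_t\E_t\ln\frac{u_t'}{u_t}.
\end{equation}
We need two pathwise estimates. First, $\phi$ is $\frac12$-Lipschitz and
$b_t^2\ge S_t$, so
\begin{equation}\label{eqClock}
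 \sum_t\big(\phi(1/\gamma_t)-\phi(\eta)\big)h_t
 \le\frac12\int_0^\infty(s^{-1/2}-\eta)^+\,ds=\frac\gamma2 .
\end{equation}
Second,
\begin{equation}\label{eqTele}
 \sum_{t\le n}\gamma_t\ln\frac{u_t'}{u_t}
 \le\min\{1,\gamma\}\,\frac{u_n'}e .
\end{equation}
Indeed, if $\gamma\le1$, then $\gamma_t=\gamma$ and the sum is at most
$\gamma\ln u'_n$. If $\gamma>1$, then $\gamma_1=u_1=1$ and
$u_{t+1}\ge u'_t+\gamma_{t+1}-\gamma_t$. Concavity of the logarithm gives
$\gamma_{t+1}\ln(u_{t+1}/\gamma_{t+1})\ge\gamma_t\ln(u'_t/\gamma_t)$, so
the sum telescopes to at most $\gamma_n\ln(u'_n/\gamma_n)$. In both cases
$\ln z\le z/e$ yields (\ref{eqTele}).

Let $U:=\E[u'_n]$. Sum (\ref{eqStep}), take expectations, and insert
(\ref{eqClock}) and (\ref{eqTele}):
\[
 (1-\phi(\eta))\,\E[S_n]\le\Lmu+\gamma(D_n+\tfrac12)+\min\{1,\gamma\}\,U/e .
\]
We have $1-\phi(\eta)=\gamma(1-e^{-\eta})\ge(1-1/e)\min\{1,\gamma\}$ and
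$1/(e-1)\le\frac23$. Dividing and optimizing over $\eta$ gives
$\E[S_n]\le F+\frac23U$. By construction,
$\sum_{t\le n}v_t(x_t)=S_n+b_n-u'_n$. Hence
\[
 L_n^{\Lambda^\circ_\xi}\le F+\tfrac23U+\sqrt{1+F+\tfrac23U}-U
 \le F+\sqrt{1+F}.
\]

The second bound follows from Lemma~\ref{lemScale}$(ii)$, which also gives
$\sqrt{1+F}\le\sqrt{\Lmu}+\sqrt{D_n+3/2}$. By the Cauchy--Schwarz
inequality, that bound is below $D_n+\sqrt{4\Lmu D_n+D_n^2}$ as soon as
\[
 \frac{(1+\sqrt{2D_n+1})^2}{4D_n}+\frac{(1/2+\sqrt{D_n+3/2})^2}{D_n^2}<1 .
\]
The left side decreases in $D_n$ and is less than $0.98$ at $D_n=9$. \qed

\para{The Bayes-optimal scheme}
Bound (\ref{eqHutter}) can also be sharpened for $\Lambda_\xi$ itself, but
no analysis of that scheme can reach Theorem~\ref{thUp}. For the error
loss and a single decision, a bound of the form $(i)$ below is due to Yang
et al.\ \cite{YESN24}.

\begin{theorem}[Limits of $\Lambda_\xi$]\label{thBayes}
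Write $L:=\Lmu$ and $L':=\Lxi$.
\begin{itemize}
\item[$i)$] For every loss function with values in $[0,1]$,
 \[ L'\ln\frac{2L'}{L'+L}+L\ln\frac{2L}{L'+L}\le D_n , \]
 where terms with a zero factor vanish.
\item[$ii)$] For every loss function with $\kappa_\ell>0$, there is a
 sequence of i.i.d.\ measures $\mu,\xi$, horizons $n$ and tie-breaking
 rules along which $D_n\to\infty$, $L/D_n\to\infty$ and
 \[ L'-L\ge\big(\sqrt2\,\kappa_\ell-o(1)\big)\sqrt{LD_n}. \]
\end{itemize}
\end{theorem}

\para{Proof}
$(i)$ Let $v$ and $a$ be the actions of $\Lambda_\xi$ and $\Lambda_\mu$ at
time $t$, and let $0\le\lambda<1$. Since $\xi_t\cdot v\le\xi_t\cdot a$, we
have $\xi_t\cdot[(1+\lambda v)(1-\lambda a)]\le1$. By (\ref{eqDV}) and
concavity of the logarithm,
\[
 d_t\ge\mu_t\cdot\ln[(1+\lambda v)(1-\lambda a)]
 \ge(\mu_t\cdot v)\ln(1+\lambda)+(\mu_t\cdot a)\ln(1-\lambda).
\]
Sum over $t$, take expectations, and let $\lambda\to(L'-L)/(L'+L)$. The
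case $L'=0$ is trivial.

$(ii)$ All asymptotics refer to $\theta\to0$. Choose $p$ with $H(p)>0$ and
$H(p)-p\cdot m\ge(1-\theta)\delta(\theta)H(p)$, where $q$ and $m$ come from
Lemma~\ref{lemTuned}$(ii)$ at rate $\theta$. For the function
(\ref{eqPsi}), the inequality $|\psi'''|\le\psi''$ implies
\[
 \bar a-m\le\tfrac14\theta e^\theta\sum_{a,a'}q(a)q(a')(a-a')^2 .
\]
Since $H(p)\le p\cdot\bar a$, it follows from (\ref{eqKappa}) that some
$a,a'$ in the support of $q$ satisfy
\[
 \sigma^2:=p\cdot(a-a')^2\ge(1-o(1))\,\kappa_\ell^2H(p).
\]

Put $\xi_1:=p\,e^{\theta(m-a)}$. By Lemma~\ref{lemTuned}$(ii)$ this is a
probability vector, and $\xi_1\cdot e^{\theta(a-v)}\le1$ for all $v\in\K$,
with equality for $v=a'$. By Jensen's inequality, $a$ is optimal for
$\xi_1$. We break ties in its favour. Likewise $a'$ is optimal for
$p\,e^{\theta(m-a')}$. Both vectors are within a factor $e^{\pm\theta}$ of
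$p$, so $\sigma^2\le p\cdot(a+a')\le(2+o(1))H(p)$.

Let $s:=\sqrt\theta$, $\chi(z):=\ln(\xi_1\cdot e^{z(a-a')})$ and
$\mu_1:=\xi_1e^{s(a-a')-\chi(s)}$. For $z\in[0,s]$ the tilted laws are
within a factor $1+o(1)$ of $p$. Hence
$\chi''+(\chi')^2=(1+o(1))\sigma^2$ uniformly on $[0,s]$. Because
$\chi(0)=\chi(\theta)=0$, the derivative $\chi'$ vanishes somewhere in
$[0,\theta]$. Thus $\chi'=O(s\sigma^2)$ and $\chi''=(1+o(1))\sigma^2$ on
$[0,s]$. It follows that
\[
 \mu_1\cdot a-H(\mu_1)\ge\chi'(s)\sim s\sigma^2,\qquad
 \KL(\mu_1\|\xi_1)=\int_0^sz\chi''(z)\,dz\sim\tfrac12s^2\sigma^2,
\]
and $H(\mu_1)\sim H(p)$. Let $\mu$ and $\xi$ be i.i.d.\ with marginals
$\mu_1$ and $\xi_1$, and choose $n$ so large that $D_n\to\infty$. Then
$L/D_n\ge(1-o(1))/\theta$, and
$(L'-L)/\sqrt{LD_n}\ge(1-o(1))\sqrt{2\sigma^2/H(p)}$. \qed

\medskip
By Pinsker's inequality, $(i)$ implies $(L'-L)^2\le2(L'+L)D_n$, which is
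the first inequality in (\ref{eqHutter}). Part $(i)$ holds with equality
for the error loss when $\xi$ is a fair coin, $\mu$ is a biased coin and
ties are broken unfavourably. In $(ii)$, $\xi$ dominates a positive
multiple of $\mu$ on $\X^n$, so up to time $n$ it is a Bayes mixture that
contains $\mu$.

The hypothesis $\kappa_\ell>0$ holds for every finite loss matrix in which
no action is optimal for all symbols. In that case $H$ is piecewise linear
but not linear, so some $p>0$ has two optimal loss vectors $a\ne a'$. For
$q$ uniform on these two,
$H(p)-p\cdot m_{\eta,q}\sim\frac\eta8\,p\cdot(a-a')^2$ as $\eta\to0$.

\section{Conclusions}\label{secConc}

\para{Generalization}
The upper bounds involve $\M$ only through $D_n$. They therefore apply to
continuous classes, to misspecified classes, and to forecasters $\xi$ that
are not mixtures. Losses in another bounded interval are handled by
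rescaling. We did assume that actions do not affect the sequence. The new
schemes randomize in general. They need not do so if $\Y$ is convex and
the loss is convex in the action.

\para{Optimality properties}
The bound of Theorem~\ref{thUp} is optimal to leading order, in the worst
case over classes, in the sense of Corollary~\ref{coMain}. It does not say
that $\Lambda^*_\xi$ beats $\Lambda_\xi$ in every environment. No scheme
can, since $\Lambda_\xi$ minimizes the prior-averaged loss. For small
$D_n$, Theorem~\ref{thBayes}$(i)$ remains the better guarantee.

\para{Outlook}
The error terms in Theorems~\ref{thUp} and~\ref{thLow} do not match, and we
do not expect the exponent $\frac18$ to be sharp. The second-order term of
the minimax regret remains open, as does the exact price of not knowing
$L$ and $D$.

\para{Summary}
For each bounded loss, the function $R_\ell(L,D)$ gives to leading order
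the regret that a relative entropy $D$ can cause when the informed loss is
$L$. One untuned scheme based on $\xi$ attains it for all environments and
horizons at once. The leading constant 2 in (\ref{eqHutter}) is thereby
replaced by the optimal constant $\kappa_\ell\le\sqrt2$ of the loss at
hand.

\begin{thebibliography}{99}\small
\bibitem{Ber71} T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall,
 1971.
\bibitem{EGKR11} T.~van Erven, P.~Gr\"unwald, W.~M. Koolen, S.~de Rooij.
 Adaptive Hedge. \emph{NIPS}, 2011. arXiv:1110.6416.
\bibitem{EGMRW15} T.~van Erven, P.~Gr\"unwald, N.~A. Mehta, M.~D. Reid,
 R.~C. Williamson. Fast rates in statistical and online learning.
 \emph{JMLR} 16, 2015.
\bibitem{FK21} D.~J. Foster, A.~Krishnamurthy. Efficient first-order
 contextual bandits: prediction, allocation, and triangular
 discrimination. \emph{NeurIPS}, 2021.
\bibitem{FS97} Y.~Freund, R.~E. Schapire. A decision-theoretic
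 generalization of on-line learning and an application to boosting.
 \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{Hay06} M.~Hayashi. General nonasymptotic and asymptotic formulas
 in channel resolvability and identification capacity and their
 application to the wiretap channel. \emph{IEEE Trans. Inf. Theory} 52,
 2006.
\bibitem{Hut03a} M.~Hutter. Convergence and loss bounds for Bayesian
 sequence prediction. \emph{IEEE Trans. Inf. Theory} 49, 2003.
 arXiv:cs/0301014.
\bibitem{Hut03b} M.~Hutter. Optimality of universal Bayesian sequence
 prediction for general loss and alphabet. \emph{JMLR} 4, 2003.
 arXiv:cs/0311014.
\bibitem{Hut07} M.~Hutter. On universal prediction and Bayesian
 confirmation. \emph{Theor. Comput. Sci.} 384, 2007.
\bibitem{HP05} M.~Hutter, J.~Poland. Adaptive online prediction by
 following the perturbed leader. \emph{JMLR} 6, 2005. arXiv:cs/0504078.
\bibitem{KE15} W.~M. Koolen, T.~van Erven. Second-order quantile methods
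 for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{LS15} H.~Luo, R.~E. Schapire. Achieving all with no parameters:
 AdaNormalHedge. \emph{COLT}, 2015.
\bibitem{MF98} N.~Merhav, M.~Feder. Universal prediction. \emph{IEEE
 Trans. Inf. Theory} 44, 1998.
\bibitem{OP16} F.~Orabona, D.~P\'al. Coin betting and parameter-free
 online learning. \emph{NIPS}, 2016.
\bibitem{Vov90} V.~Vovk. Aggregating strategies. \emph{COLT}, 1990.
\bibitem{Vov98} V.~Vovk. A game of prediction with expert advice.
 \emph{J. Comput. Syst. Sci.} 56, 1998.
\bibitem{Wyn75} A.~D. Wyner. The common information of two dependent
 random variables. \emph{IEEE Trans. Inf. Theory} 21, 1975.
\bibitem{YESN24} Z.~Yang, V.~Eminyan, R.~Schl\"uter, H.~Ney. Refined
 statistical bounds for classification error mismatches with constrained
 Bayes error. arXiv:2409.01309, 2024.
\end{thebibliography}
\end{document}
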